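# The Minimax Cost of Planning with Graph-Hamiltonian World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned law must be accurate in the directions that a planner can exploit. Sunder (2026) bounded the planning gap of a ridge-fitted graph-local Hamiltonian by $\widetilde O\big(C_H\sigma\sqrt{B_A^2P_G/(\kappa n)}\big)$, where $P_G$ counts parameters, $B_A$ bounds the design matrices, and $\kappa$ is their conditioning. We sharpen this guarantee for the same estimator and prove a matching lower bound on the planning gap for every graph, including the horizon factor $C_H$. For polynomial laws of fixed degree with actuated nodes, the minimax gap has order

$$C_H\,\sigma\sqrt{\frac{|V|+\Lambda(G)}{n}},\qquad \Lambda(G)=\inf_{w>0,\ \sum_j w_j=1}\ \max_{i\in V}\ \sum_{j\sim i}\frac1{w_j},$$

with no logarithmic factor and no conditioning assumption. If edges are also actuated, the sum of squared degrees replaces $\Lambda(G)$. On the complete graph with actuated nodes, the sample bound falls from $|V|^3$ to the optimal $|V|^2$. Designs that react to the noise incur one further term. At worst it restores the earlier bound, and we show that it cannot be omitted.

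## 1. Introduction: Planning Pays for the Errors It Can Exploit

Sunder (2026) models a physical system by a Hamiltonian that is a sum of node and edge energies, fits it by ridge regression, and plans in the fitted model. The main result of that paper, Theorem 5.2, has statistical term $\widetilde O(C_H\sigma\sqrt{P_G/n})$ with $P_G=|V|p_v+|E|p_e$. Restoring the constants from its Theorem 5.3 gives

$$\widetilde O\left(C_H\,\sigma\sqrt{\frac{B_A^2P_G}{\kappa n}}\right).\tag{1}$$

The factor $B_A^2$ depends on the graph: for polynomial energies it is proportional to the maximum degree. The accompanying lower bound uses a graph without edges. It therefore leaves open *how the interaction graph determines the amount of data needed for planning*.

Bound (1) allows the entire parameter error to point in the worst direction. A planner has less freedom. It chooses one state per node, and that choice acts on all incident edges at once. Only an edge actuator lets it exploit the error on each edge separately. Accounting for this freedom gives the optimal rate.

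**Scope and assumptions.** We keep the known graph, finite basis, derivative observations, and estimator of Sunder (2026). The improvement uses a Lipschitz bound on the local feature gradients. It is largest when the Gram matrix does not depend on the observation noise, as with fixed or independently sampled inputs.

Several earlier results bear on this question. Self-normalized confidence sets underlie (1) (Abbasi-Yadkori et al., 2011; Simpson et al., 2026). Gaussian width improves on dimension counts in linear bandits (Katz-Samuels et al., 2020) and characterizes non-adaptive best-arm identification (Maiti et al., 2026). Graph-dependent regret bounds exist for bandits with interference (Jamshidi et al., 2025; Wang et al., 2026), and Song and Cai (2026) propagate one-step errors through graph world models.

The closest probabilistic result is due to Adamczak et al. (2024), who determine the expected $\ell_\infty\to\ell_2$ norm of a Gaussian matrix with any variance profile. Their parameter $D_2$, evaluated on an adjacency matrix, is $\sqrt{\Lambda(G)}$. That result corresponds to linear couplings. Our comparison argument for nonlinear features builds on Chevet (1978) and on the weighted comparison processes of van Handel (2017).

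**Contributions.**

1. **A sharper planning guarantee:** Theorem 3.2 contains (1) and improves it by factors polynomial in the graph size.
2. **Sharpness on every graph:** Theorem 4.1 matches the dependence on the graph, local dimensions, conditioning, and horizon, up to absolute constants.
3. **A necessary price for feedback:** Proposition 4.2 shows that no planner attains the improved rate for all predictable designs.
4. **The minimax rate for polynomial laws:** Corollary 5.1 needs no assumption on features or conditioning.

**What is not claimed.** The results concern sample size, and we give no efficient planner. The lower bounds apply when data collection does not depend on the reward.

## 2. Local Laws and a Graph Invariant

Let $G=(V,E)$ be a simple graph with $N$ nodes, degrees $\deg_i$, and maximum degree $\Delta$. Node $i$ has state $x_i=(q_i,p_i)\in\mathbb R^{2d}$ and action $a_i\in\mathbb R^{m_v}$. Edge $ij$ has action $a_{ij}\in\mathbb R^{m_e}$, where $m_e=0$ is allowed. The pair $z=(x,a)$ lies in a compact set $\mathcal Z=\mathcal X\times\mathcal A$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants.

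The law class is

$$\mathcal H_\theta(z)=\mathcal H_0(z)+\sum_{i\in V}\theta_i^\top\phi_i(x_i,a_i)+\sum_{ij\in E}\theta_{ij}^\top\phi_{ij}(x_i,x_j,a_{ij}),$$

with at most $p_v\ge1$ features per node and $p_e$ per edge. The term $\mathcal H_0$ is known, and it is zero in Sunder (2026). With $J$ the canonical symplectic matrix,

$$f_\theta=J\nabla_x\mathcal H_\theta=f_0+A(z)\theta=f_0+\sum_{\alpha\in V\cup E}A_\alpha(z)\theta_\alpha .$$

Call each $\alpha\in V\cup E$ a *term*, and each of $x_i,a_i,a_{ij}$ a *variable*. Write $\nu\in\alpha$ if the variable $\nu$ is an argument of $\phi_\alpha$. The block $A_\alpha$ vanishes outside the rows of the nodes of $\alpha$.

**Assumption 2.1 (Local regularity).** Each variable $z_\nu$ lies in the unit ball of some norm $\|\cdot\|_\nu$. There are $b_v,b_e>0$ and $\ell\ge1$ such that, on $\mathcal Z$,

$$\|A_\alpha(z)\|\le b,\qquad \|A_\alpha(z)-A_\alpha(z')\|\le b\ell\max_{\nu\in\alpha}\|z_\nu-z'_\nu\|_\nu,$$

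where $b=b_v$ for nodes and $b=b_e$ for edges.

Any fixed smooth local basis on bounded local domains satisfies this assumption, with constants independent of $G$. Summing $|A_\alpha^\top u|^2$ over terms gives

$$\|A(z)\|\le B_0,\qquad \|A(z)-A(z')\|\le B_0\ell\max_\nu\|z_\nu-z'_\nu\|_\nu,\qquad B_0^2=b_v^2+\Delta b_e^2.\tag{2}$$

**Definition 2.2 (Graph invariants).** With $w$ ranging over strictly positive probability vectors on $V$, set

$$\Lambda(G)=\inf_w\max_i\sum_{j\sim i}\frac1{w_j},\qquad Z(G)=\sum_i\deg_i^2 .$$

Thus $\Lambda(G)$ is the value of a convex program in $N$ variables.

**Proposition 2.3 (Dual form).** *For every graph,*

$$\sqrt{\Lambda(G)}=\max_{\rho\in\mathbb R^V,\ |\rho|=1}\ \sum_j\Big(\sum_{i\sim j}\rho_i^2\Big)^{1/2},\tag{3}$$

*and $\max\{2|E|,\Delta^2\}\le\Lambda(G)\le\min\{N\Delta,Z(G)\}$. Moreover, $\sqrt\Lambda$ is subadditive under unions of edge sets.*

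**Definition 2.4 (Planning complexity).** With $\chi=1+\log\ell$, set

$$W_G=b_e^2\,d\chi\,\Lambda(G)+b_e^2\min\{p_e,m_e\chi\}\,Z(G)+b_v^2\min\{p_v,(d+m_v)\chi\}\,N .$$

The three summands measure edge errors exploited through states, edge errors exploited through edge actions, and node errors.

## 3. Sample Complexity of Planning with a Learned Law

We first recall the setup of Sunder (2026). All proofs are in the appendices.

**Assumption 3.1 (Planning setup).** There is a filtration $(\mathcal F_k)$ such that $z_k\in\mathcal Z$ is $\mathcal F_{k-1}$-measurable and $y_k=f_\star(z_k)+\epsilon_k$ is $\mathcal F_k$-measurable. Write $A_k=A(z_k)$.

1. For every vector $v$, $\mathbb E[e^{\langle v,\epsilon_k\rangle}\mid\mathcal F_{k-1}]\le e^{\sigma^2|v|^2/2}$.
2. We have $\sup_z\|A(z)\|\le B_A$ and $\Sigma_n:=n^{-1}\sum_kA_k^\top A_k\succeq\kappa I$. By (2), we may take $B_A\le B_0$.
3. Some $\theta^\dagger$ with $|\theta^\dagger|\le S$ satisfies $\sup_z|f_\star-f_{\theta^\dagger}|\le\epsilon_{\rm app}$.
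4. Transitions are time-$h$ flows, plus any independent additive process noise, whose law is shared by the true and learned models. Rollouts stay in $\mathcal Z$, and the integrator has one-step error at most $\epsilon_{\rm disc}$.
5. The field $f_\star$ is $L$-Lipschitz in $x$. For each $\pi\in\Pi$, the true closed-loop maps are $L_\Phi$-Lipschitz and the closed-loop rewards are $L_R$-Lipschitz.

The estimator $\widehat\theta$ minimizes $\sum_k|y_k-f_\theta(z_k)|^2+\lambda|\theta|^2$, where $\lambda\ge0$. The value $V^\pi$ sums expected rewards over steps $0,\dots,H-1$ in the true system, and $\mathrm{Gap}(\widehat\pi)=\sup_{\pi\in\Pi}V^\pi-V^{\widehat\pi}$. The horizon constants are

$$C_H'=L_R\sum_{t=0}^{H-1}\sum_{s=0}^{t-1}L_\Phi^s,\qquad C_H=\frac{e^{Lh}-1}{L}\,C_H',$$

where the fraction equals $h$ if $L=0$.

**Design drift.** Fix any $\mathcal F_0$-measurable matrix $\bar\Sigma\succeq\kappa I$ and set

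$$\eta=\min\big\{1,\ \|\bar\Sigma^{-1/2}\Sigma_n\bar\Sigma^{-1/2}-I\|\big\}.$$

If the inputs are independent of the observation noise, we include them in $\mathcal F_0$ and take $\bar\Sigma=\Sigma_n$, so that $\eta=0$. If $\Sigma_n$ converges to a deterministic limit, then $\eta\to0$ for that choice of $\bar\Sigma$. This is a form of the stability condition of Lai and Wei (1982).

Let $D_G=(2d+m_v)N+m_e|E|$ be the dimension of $z$, and put

$$Q_G=\min\Big\{W_G,\ \ B_A^2D_G\big(1+\log(\ell B_0/B_A)\big),\ \ B_A^2P_G\Big\}.$$

**Theorem 3.2 (Planning guarantee).** *Let Assumptions 2.1 and 3.1 hold. With probability at least $1-\delta$, every policy $\widehat\pi$ that is $\epsilon_{\rm plan}$-optimal over $\Pi$ in the learned model satisfies*

$$\mathrm{Gap}(\widehat\pi)\le\frac{C\,C_H\,\sigma}{\sqrt{\kappa n}}\left[\sqrt{Q_G}+B_A\sqrt{\log\tfrac2\delta}+\eta B_A\sqrt{P_G\log\big(1+\tfrac{B_A^2}{\kappa}\big)}\right]+\epsilon_{\rm sys},$$

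*where*

$$\epsilon_{\rm sys}=2C_H\Big[\Big(1+\frac{B_A}{\sqrt\kappa}\Big)\epsilon_{\rm app}+\frac{B_A\lambda S}{\lambda+\kappa n}\Big]+2C_H'\epsilon_{\rm disc}+\epsilon_{\rm plan}.$$

*The event does not depend on the reward, policy class, or initial state. Without Assumption 2.1, the bound holds with $Q_G=B_A^2P_G$.*

The approximation and discretization multipliers are those in the earlier proof. Since $\eta\le1$ and $Q_G\le B_A^2P_G$, the theorem implies (1).

When $\eta=0$ and only nodes are actuated, the second entry of $Q_G$ already replaces $|V|p_v+|E|p_e$ in (1) by $(2d+m_v)|V|$. The entry $W_G$ also accounts for the graph dependence of $B_A$, and it is the one that matches our lower bound. Large bases still have a cost, because they force $\kappa$ to be small. Bound (1) pays for them a second time through $P_G$.

The proof reduces the regression error to a sub-Gaussian vector, compares that vector with a Gaussian one, and converts field error into value error. The graph enters through the following estimate.

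**Theorem 3.3 (Width of a graph-local class).** *Under Assumption 2.1, a standard Gaussian coefficient vector $g$ satisfies*

$$\mathbb E\sup_{z\in\mathcal Z}|A(z)g|\le C\sqrt{Q_G}.$$

## 4. Sharpness on Every Graph

In this section and the next, observation noise is Gaussian with covariance $\sigma^2I$. An *agent* chooses each input using past observations and private randomness. After $n$ observations it receives the task and selects a policy. Put $T=(H-1)h$.

**Theorem 4.1 (Sharpness).** *Fix any graph and any parameters with $p_e\ge d$, $m_v\ge d$, $\ell=1$, $B_A=B_0$, $LT\ge2$, and $L_\Phi=e^{Lh}$. There are a class of quadratic laws on a cube, satisfying Assumption 2.1, and a class of open-loop policies with the following properties.*

*(a) If $\kappa\le\frac12\min\{b_v^2/p_v,\,b_e^2/p_e\}$ and $\kappa n\ge4B_0^2\log(2P_G)$, some deterministic design has $\Sigma_n\succeq\kappa I$ with all diagonal entries equal to $2\kappa$.*

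*(b) Suppose $\kappa n\ge\sigma^2\max\{W_Ge^{2LT}/L^2,\ P_G/S^2\}$. For every agent that keeps the diagonal entries of $\Sigma_n$ at most $2\kappa$, there are a law in the class and a linear reward, satisfying items 3–5 of Assumption 3.1 for the true system with $\epsilon_{\rm app}=0$, such that*

$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge c\,C_H\,\sigma\sqrt{\frac{W_G}{\kappa n}}.$$

The design in (a) has $\eta=0$, and $B_0^2\le W_G$. Integrating Theorem 3.2 over $\delta$, with Remark E.1, shows that least squares with exact planning attains the rate in (b). In particular, the exponential growth of $C_H$ is unavoidable under these assumptions.

The drift term is also needed.

**Proposition 4.2 (Feedback from noise to design).** *For each $K\ge1$, there is a one-node model with $P_G=K+1$, $B_A=\sqrt2$, and $Q_G\le C\log(2K)$ for which the following holds. If $2K+1$ divides $n$, there is a family of realizable laws and predictable designs, with common conditioning $\kappa\asymp1/K$, on which every planner has worst-case expected gap at least*

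$$c\,C_H\,\sigma\sqrt{\frac{P_G}{\kappa n}}.$$

These designs use the true law and the past noise, as Assumption 3.1 permits. Hence some restriction on the design is necessary for the improved rate. Lattimore (2023) proves a related cost of adaptivity for regression confidence bounds.

## 5. The Minimax Rate for Polynomial Laws

Consider all graph-local polynomial Hamiltonians of degree at most $m\ge2$ on $[-1,1]^{D_G}$, with no known term, whose fields are $L$-Lipschitz in $x$. A task consists of an initial state, an $L_R$-Lipschitz reward, and a set of open-loop policies whose true noiseless rollouts stay in the cube. Thus $L_\Phi=e^{Lh}$. Let $\mathfrak R_n(G)$ be the infimum over agents of the worst expected gap over laws and tasks.

**Corollary 5.1 (Minimax rate).** *Let $m_v\ge d$ and $LT\ge2$, and define*

$$\Xi(G)=\begin{cases}N+\Lambda(G),&m_e=0,\\ N+Z(G),&m_e\ge1.\end{cases}$$

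*There are $c_1,C_1>0$, depending only on $(d,m,m_v,m_e)$, such that*

$$c_1C_H\sigma\sqrt{\Xi(G)/n}\ \le\ \mathfrak R_n(G)\ \le\ C_1C_H\sigma\sqrt{\Xi(G)/n}.$$

*The upper bound holds for $n\ge C_1(1+\Delta)\log(2N)$ and is attained by least squares on a fixed design. The lower bound holds for $n\ge C_1\sigma^2L^{-2}e^{2LT}\,\Xi(G)$.*

*Table 1. Orders of magnitude for polynomial laws. The last three columns give the samples needed for a small gap $\epsilon$, in units of $C_H^2\sigma^2/\epsilon^2$. Logarithms in (1) are omitted.*

| Graph | $P_G$ | Bound (1) | Minimax, node actions | Minimax, node and edge actions |
|---|---|---|---|---|
| $\Delta$-regular | $N\Delta$ | $N\Delta^2$ | $N\Delta$ | $N\Delta^2$ |
| Complete | $N^2$ | $N^3$ | $N^2$ | $N^3$ |
| Path with a clique on $\sqrt N$ nodes | $N$ | $N^{3/2}$ | $N$ | $N^{3/2}$ |
| Path with one hub of degree $\sqrt N$ | $N$ | $N^{3/2}$ | $N$ | $N$ |
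| Star | $N$ | $N^2$ | $N^2$ | $N^2$ |

The parameter count does not determine the cost of planning. A path and a star have the same $P_G$, but their sample complexities differ by a factor of order $N$. With node actions, the star is as hard as the complete graph.

## 6. Limitations and Extensions

**Local regularity.** The hard instances have $\ell=1$ and $p_e,m_v\ge d$. For larger $\ell$, our bounds on the gap differ by at most a factor of order $\sqrt{1+\log\ell}$.

**Adaptive acquisition.** We do not determine the optimal dependence on intermediate values of $\eta$. Nor do we prove Proposition 4.2 for rules that see only the observations. An agent can avoid the drift term by fitting on a well-conditioned sample chosen in advance.

**Known rewards.** An agent that knows the reward while collecting data may be able to beat Theorem 4.1.

**Transition data.** Finite differences replace $\sigma$ by $\sigma_x/h$, where $\sigma_x$ is the state noise, and add an $O(h)$ bias to the residuals in Appendix D. We do not remove this bias.

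## 7. Conclusion

For graph-Hamiltonian laws, the cost of planning depends on how many local errors a plan can align. This number is measured by $\Lambda(G)$ under node actuation and by $Z(G)$ under edge actuation. Least squares followed by planning in the fitted model attains both rates on every graph.

## Impact Statement

These results may help set data budgets for networked physical systems. Parameter counts can understate that budget when a network has hubs. The guarantees are conditional on the stated model and do not certify a physical deployment.

## A. Cited Results

**Sudakov–Fernique inequality** (Vershynin, 2018, Theorem 7.2.11). If centered Gaussian processes on a finite set satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max Y$.

**Talagrand's comparison inequality** (Liaw et al., 2017, Theorem 4.1). Suppose $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{s^2|v|^2}$ for all $v$, and let $\mathcal K$ be a bounded set containing $0$. With $g$ standard Gaussian, with probability at least $1-\delta$,

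$$\sup_{v\in\mathcal K}\langle v,\zeta\rangle\le Cs\Big(\mathbb E\sup_{v\in\mathcal K}\langle v,g\rangle+\sup_{v\in\mathcal K}|v|\sqrt{\log(2/\delta)}\Big).$$

**Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $X_k$ be i.i.d. positive semidefinite $P\times P$ matrices with $\|X_k\|\le R$ and $\mathbb EX_k\succeq\mu I$. Then $n^{-1}\sum_kX_k\succeq\mu I/2$, except with probability at most $Pe^{-n\mu/(8R)}$.

**Khintchine's inequality** (Szarek, 1976). Independent uniform signs $\varepsilon_l$ satisfy $\mathbb E|\sum_lv_l\varepsilon_l|\ge|v|/\sqrt2$.

## B. Graph Invariant Proof

For $s_j\ge0$, Cauchy–Schwarz gives $(\sum_j\sqrt{s_j})^2=\inf_w\sum_js_j/w_j$. With $y_i=\rho_i^2$, the square of the right side of (3) is therefore

$$\max_y\inf_w\sum_iy_i\sum_{j\sim i}w_j^{-1}.$$

The objective is linear in $y$ on a compact simplex, and convex and continuous in $w$. Sion's minimax theorem gives (3).

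For every $w$,

$$\max_i\sum_{j\sim i}\frac1{w_j}\ge\sum_iw_i\sum_{j\sim i}\frac1{w_j}=\sum_{ij\in E}\Big(\frac{w_i}{w_j}+\frac{w_j}{w_i}\Big)\ge2|E|.$$

Uniform $w$ gives $\Lambda\le N\Delta$. Concentrating $\rho$ on a node of maximum degree gives $\Lambda\ge\Delta^2$. The sum in (3) is at most $\sum_i\deg_i|\rho_i|\le\sqrt Z$. Subadditivity follows from (3) and $\sqrt{s+t}\le\sqrt s+\sqrt t$. This proves Proposition 2.3. ∎

## C. Width Proof

We compare the error field with a process that has one independent component for each variable.

**Lemma C.1.** *Let $\mathbb B$ be the unit ball of a norm $\|\cdot\|_*$ on $\mathbb R^k$. There is a centered Gaussian process $\Gamma$ on $\mathbb B$ with unit variance such that*

$$\mathbb E(\Gamma(y)-\Gamma(y'))^2\ge\tfrac38\min\{1,\ell\|y-y'\|_*\}^2,\qquad \mathbb E\sup_y\Gamma(y)^2\le Ck\chi .$$

*Proof.* For $j\ge1$, take a $2^{-j}/\ell$-net of $\mathbb B$ with at most $(3\cdot2^j\ell)^k$ points, and let $\pi_j$ be a nearest-point map. With independent standard Gaussians, set

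$$\Gamma(y)=\sqrt3\sum_{j\ge1}2^{-j}g_{j,\pi_j(y)}.$$

The variance is $1$. Suppose $r=\min\{1,\ell\|y-y'\|_*\}>0$, and let $j$ be the least index with $2^{1-j}<r$. Then $\pi_j(y)\ne\pi_j(y')$, and minimality gives $2^{-j}\ge r/4$. Level $j$ alone contributes $6\cdot4^{-j}\ge3r^2/8$ to the increment variance.

The largest absolute value of $M$ standard Gaussians has $L^2$ norm at most $C\sqrt{\log(2M)}$. Summing over levels bounds the $L^2$ norm of $\sup|\Gamma|$ by $C\sum_j2^{-j}\sqrt{k(j+\chi)}\le C\sqrt{k\chi}$. ∎

For $u\in\mathbb R^{2dN}$, let $u_\alpha$ be its restriction to the nodes of $\alpha$. Variables of dimension zero are omitted below.

**Lemma C.2.** *Let $(\mathcal T,b)$ be $(V,b_v)$ or $(E,b_e)$, and put $\omega_\nu(u)^2=\sum_{\alpha\in\mathcal T:\,\nu\in\alpha}|u_\alpha|^2$. Then*

$$\mathbb E\sup_z\Big|\sum_{\alpha\in\mathcal T}A_\alpha(z)g_\alpha\Big|\le Cb\sqrt\chi\,\max_{|u|\le1}\sum_\nu\sqrt{\dim\nu}\ \omega_\nu(u).$$

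*Proof.* The left side is the expected supremum of $X(u,z)=\sum_\alpha\langle A_\alpha(z)^\top u,g_\alpha\rangle$ over $|u|\le1$ and $z\in\mathcal Z$. By continuity, it suffices to treat finite sets of pairs $(u,z)$.

Let $n_i$ count the terms of $\mathcal T$ containing node $i$. For two pairs, put $r_\nu=\min\{1,\ell\|z_\nu-z'_\nu\|_\nu\}$. Assumption 2.1 gives

$$|A_\alpha(z)^\top u-A_\alpha(z')^\top u'|\le b|u_\alpha-u'_\alpha|+2b|u_\alpha|\max_{\nu\in\alpha}r_\nu .$$

Squaring and summing,

$$\mathbb E\big(X(u,z)-X(u',z')\big)^2\le2b^2\sum_in_i|u_i-u_i'|^2+8b^2\sum_\nu\omega_\nu(u)^2r_\nu^2.\tag{4}$$

Take processes $\Gamma_\nu$ from Lemma C.1 and standard Gaussian vectors $\gamma_i\in\mathbb R^{2d}$, all independent. Define

$$Y(u,z)=\sum_i\sqrt{n_i}\,\langle u_i,\gamma_i\rangle+\sum_\nu\omega_\nu(u)\,\Gamma_\nu(z_\nu).$$

For unit vectors $\Gamma,\Gamma'\in L^2$ and scalars $\omega,\omega'\ge0$, the triangle inequality and its reverse give

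$$\omega\|\Gamma-\Gamma'\|_{L^2}\le\|\omega\Gamma-\omega'\Gamma'\|_{L^2}+|\omega-\omega'|\le2\|\omega\Gamma-\omega'\Gamma'\|_{L^2}.$$

Consequently,

$$\mathbb E\big(Y(u,z)-Y(u',z')\big)^2\ge\sum_in_i|u_i-u_i'|^2+\tfrac3{32}\sum_\nu\omega_\nu(u)^2r_\nu^2 .$$

By (4) and Sudakov–Fernique, $\mathbb E\max X\le10b\,\mathbb E\max Y$.

Let $M_\nu=\sup|\Gamma_\nu|$ for action variables, and $M_{x_i}=\sup|\Gamma_{x_i}|+|\gamma_i|$. Then $\mathbb EM_\nu^2\le C\chi\dim\nu$. Since $\sqrt{n_i}|u_i|\le\omega_{x_i}(u)$, we have $Y(u,z)\le\sum_\nu\omega_\nu(u)M_\nu$.

Let $(u^*,z^*)$ maximize $Y$, and choose a deterministic $\bar u$ with $|\bar u_i|^2=\mathbb E|u_i^*|^2$. Then $|\bar u|\le1$ and $\mathbb E\,\omega_\nu(u^*)^2=\omega_\nu(\bar u)^2$. Cauchy–Schwarz gives

$$\mathbb E\max Y\le\sum_\nu\omega_\nu(\bar u)\,(\mathbb EM_\nu^2)^{1/2},$$

which proves the lemma. ∎

**Proof of Theorem 3.3.** For $\mathcal T=E$, we have $\omega_{x_j}(u)^2=\deg_j|u_j|^2+\sum_{i\sim j}|u_i|^2$. For $|u|\le1$, Proposition 2.3 gives

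$$\sum_j\omega_{x_j}(u)\le\sqrt{2|E|}+\sqrt\Lambda\le2\sqrt\Lambda,\qquad \sum_{ij\in E}\omega_{a_{ij}}(u)\le\sum_i\deg_i|u_i|\le\sqrt Z.$$

The edge terms thus contribute at most $Cb_e(\sqrt{d\chi\Lambda}+\sqrt{m_e\chi Z})$.

They also contribute at most $b_e\sqrt{p_eZ}$. Indeed, their sum at node $i$ is bounded, uniformly in $z$, by $b_e\sum_{j\sim i}|g_{ij}|$, whose second moment is at most $b_e^2p_e\deg_i^2$.

The same two arguments bound the node terms by $Cb_v\sqrt{(d+m_v)\chi N}$ and by $b_v\sqrt{p_vN}$. Taking the better bound in each case gives $C\sqrt{W_G}$.

For the second entry of $Q_G$, regard the whole system as one node, with state and action normed by the maximum of the local norms. By (2), Lemma C.2 applies with $b=B_A$ and with $\ell B_0/B_A$ in place of $\ell$. The third entry follows from $|A(z)g|\le B_A|g|$, which needs no regularity. ∎

## D. Regression Proof

Put $U=\lambda I+n\Sigma_n$, $\bar U=\lambda I+n\bar\Sigma$, $M=\sum_kA_k^\top\epsilon_k$, and $r_k=f_\star(z_k)-f_{\theta^\dagger}(z_k)$. Then

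$$\widehat\theta-\theta^\dagger=U^{-1}M+U^{-1}\sum_kA_k^\top r_k-\lambda U^{-1}\theta^\dagger.\tag{5}$$

Cauchy–Schwarz gives $|U^{-1/2}\sum_kA_k^\top r_k|\le\sqrt n\,\epsilon_{\rm app}$. The last two terms therefore have norms at most $\epsilon_{\rm app}/\sqrt\kappa$ and $\lambda S/(\lambda+\kappa n)$.

**A self-normalized bound.** For each $v$, iterated conditioning gives

$$\mathbb E\exp\big(\langle v,M\rangle-\tfrac12\sigma^2n\,v^\top\Sigma_nv\big)\le1.$$

Integrate over $v\sim\mathcal N(0,(\sigma^2\kappa n)^{-1}I)$ and apply Markov's inequality, as in Abbasi-Yadkori et al. (2011). With probability at least $1-\delta/2$,

$$M^\top(n\Sigma_n+\kappa nI)^{-1}M\le\sigma^2\beta^2,\qquad \beta^2=P_G\log(1+B_A^2/\kappa)+2\log(2/\delta).$$

Since $n\Sigma_n+\kappa nI\preceq2U$, this implies

$$|U^{-1/2}M|\le\sqrt2\,\sigma\beta.\tag{6}$$

**A sub-Gaussian main term.** Let $I_k$ indicate that $\sum_{j\le k}A_j^\top A_j\preceq2\bar U$. These indicators are predictable and nonincreasing, so $\sum_kI_kA_k^\top A_k\preceq2\bar U$. Set

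$$\zeta=\bar U^{-1}\sum_kI_kA_k^\top\epsilon_k .$$

The exponential inequality above also holds for the stopped sum and the $\mathcal F_0$-measurable vector $\bar U^{-1}v$. Since $\sum_kI_k|A_k\bar U^{-1}v|^2\le2|v|^2/(\kappa n)$, it yields $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\sigma^2|v|^2/(\kappa n)}$.

Apply Talagrand's inequality to $\mathcal K=\{A(z)^\top u:z\in\mathcal Z,\ |u|\le1\}$, and use Theorem 3.3. With probability at least $1-\delta/2$,

$$\sup_z|A(z)\zeta|\le\frac{C\sigma}{\sqrt{\kappa n}}\Big(\sqrt{Q_G}+B_A\sqrt{\log(2/\delta)}\Big).\tag{7}$$

**The remainder.** If $\eta>1/2$, then (6) gives $|U^{-1}M|\le3\eta\sigma\beta/\sqrt{\kappa n}$.

If $\eta\le1/2$, the matrix $R=\bar U^{-1/2}U\bar U^{-1/2}$ satisfies $\|R-I\|\le\eta$, and every $I_k$ equals $1$. Hence

$$U^{-1}M-\zeta=\bar U^{-1/2}(I-R)R^{-1/2}\,\big(R^{-1/2}\bar U^{-1/2}M\big).$$

The final vector has norm $|U^{-1/2}M|$, and $\|R^{-1/2}\|\le\sqrt2$. By (6), $|U^{-1}M-\zeta|\le2\eta\sigma\beta/\sqrt{\kappa n}$.

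In both cases, (5)–(7) show that $\epsilon_f:=\sup_z|f_{\widehat\theta}-f_\star|$ satisfies, with probability at least $1-\delta$,

$$\epsilon_f\le\frac{C\sigma}{\sqrt{\kappa n}}\Big(\sqrt{Q_G}+B_A\sqrt{\log\tfrac2\delta}+\eta B_A\beta\Big)+\Big(1+\frac{B_A}{\sqrt\kappa}\Big)\epsilon_{\rm app}+\frac{B_A\lambda S}{\lambda+\kappa n}.\tag{8}$$

## E. From Field Error to Planning Gap

This step follows Sunder (2026, Appendix C). By Gronwall's inequality, the true and learned one-step maps differ by at most

$$\epsilon_\Phi=\frac{e^{Lh}-1}{L}\epsilon_f+\epsilon_{\rm disc}.$$

Run a policy in both models with the same process noise. The state errors satisfy $e_0=0$ and $e_{t+1}\le L_\Phi e_t+\epsilon_\Phi$. The two values therefore differ by at most $C_H'\epsilon_\Phi$.

Applying this to $\widehat\pi$ and to each competitor gives

$$\mathrm{Gap}(\widehat\pi)\le2C_H\epsilon_f+2C_H'\epsilon_{\rm disc}+\epsilon_{\rm plan}.$$

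Together with (8), this proves Theorem 3.2. ∎

**Remark E.1.** If $\mathcal X$ is convex, policies are open-loop, and $L_\Phi=e^{Lh}$, only the true rollouts need to stay in $\mathcal X$. Extend both fields and the reward by Euclidean projection onto $\mathcal X$. This preserves $L$, $L_R$, $\epsilon_f$, and the true values.

## F. Lower Bounds

### F.1. Proof of Theorem 4.1

**The laws.** Take $\mathcal Z=[-1,1]^{D_G}$ with maximum norms. Put $L_0=L-1/T$, so that $L_0\ge L/2$ and $L_0T\ge1$. Let $a_i^\circ$ be the first $d$ coordinates of $a_i$, and define

$$\mathcal H_\theta=L_0\sum_i\langle p_i,a_i^\circ-q_i\rangle-\sum_l\theta_l\psi_l(q,a).$$

With $\mu_e=\min\{p_e,m_e\}$ and $\mu_v=\min\{p_v,m_v\}$, we use one of three feature families:

- (I) $\psi_{ij,s}=b_e\,q_{is}q_{js}/\sqrt2$ for $ij\in E$ and $s\le d$;
- (II) $\psi_{ij,s}=b_e\,a_{ij,s}(q_{i1}+q_{j1})/\sqrt{2\mu_e}$ for $ij\in E$ and $s\le\mu_e$;
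- (III) $\psi_{i,s}=b_v\,a_{is}q_{i1}/\sqrt{\mu_v}$ for $i\in V$ and $s\le\mu_v$.

Choose the family corresponding to the largest summand of $W_G$. Each block $A_\alpha$ is linear in its variables and has norm at most $b_e$ or $b_v$ on the cube. Assumption 2.1 therefore holds with $\ell=1$.

**Part (a).** Draw all coordinates of $z$ independently and uniformly from $\{-\xi,\xi\}$. Distinct columns of $A(z)$ have inner product of mean zero. Every column has squared norm $\xi^2\kappa_0$, where $\kappa_0$ is $b_e^2$, $b_e^2/\mu_e$, or $b_v^2/\mu_v$ in the three families.

Take $\xi^2=2\kappa/\kappa_0\le1$. Matrix Chernoff gives $\Sigma_n\succeq\kappa I$ with probability at least $1/2$. Fix one such realization.

**The tasks.** Start from $x=0$, use no process noise, and let $\Pi$ consist of the constant actions. The dynamics are

$$q(t)=(1-e^{-L_0t})a^\circ,\qquad \dot p=L_0p+\sum_l\theta_l\nabla_q\psi_l .$$

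The reward is $L_R\langle u,p\rangle$ for a unit vector $u$. Solving for $p$ gives

$$V^a=K_H\sum_r a_r\langle c_r,\theta\rangle,\tag{9}$$

where $r$ ranges over distinct action coordinates. We specify $u$ and $c_r$ below, and write $\mathsf w=\sum_r|c_r|$. Unlisted coordinates of $u$ are zero.

- In (I), let $\rho$ attain (3), let $\varsigma_i$ be signs, and set $u_{is}=\varsigma_i\rho_i/\sqrt d$. Then $\langle c_{js},\theta\rangle=b_e(2d)^{-1/2}\sum_{i\sim j}\varsigma_i\rho_i\theta_{ij,s}$ and $\mathsf w^2=b_e^2d\Lambda/2$.
- In (II), set $u_{i1}=\deg_i/\sqrt Z$. Then $\langle c_{ij,s},\theta\rangle=b_e(2\mu_e)^{-1/2}(u_{i1}+u_{j1})\theta_{ij,s}$ and $\mathsf w^2=b_e^2\mu_eZ/2$.
- In (III), set $u_{i1}=N^{-1/2}$. Then $\langle c_{i,s},\theta\rangle=b_v(\mu_vN)^{-1/2}\theta_{i,s}$ and $\mathsf w^2=b_v^2\mu_vN$.

Since $m_v\ge d$, the chosen family satisfies $W_G/6\le\mathsf w^2\le W_G$.

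**The horizon factor.** In (I),

$$K_H=\frac{L_R}{L_0}\sum_{t=0}^{H-1}\big(\cosh(L_0ht)-1\big).$$

In (II) and (III), the exponential replaces $\cosh$, which only increases $K_H$.

For $ht\ge T/2$, put $y=L_0ht\ge1/2$. Then

$$\cosh y-1=\tfrac12e^y(1-e^{-y})^2\ge e^y/13\ge e^{Lht-1}/13.$$

These indices contribute at least half of $C_H=(L_R/L)\sum_{t<H}(e^{Lht}-1)$. Hence $K_H\ge C_H/71$.

**Admissibility.** Let each $\theta_l$ equal $\pm\tau$, where $\tau=\sigma/(6\sqrt{\kappa n})$. The hypothesis on $n$ gives $|\theta|\le S$ and

$$\tau\mathsf w\le L_0e^{-L_0T}\le1/T.$$

Since $\Lambda,Z\ge\Delta^2$, each coordinate of $\sum_l\theta_l\nabla_q\psi_l$ has magnitude at most $\tau\mathsf w$. Each momentum coordinate thus has magnitude at most $\tau\mathsf we^{L_0T}/L_0\le1$ up to time $T$, and rollouts stay in the cube.

The known field is $L_0$-Lipschitz in $x$. The unknown field has Lipschitz constant at most $\tau b_e\Delta/\sqrt2\le\tau\mathsf w$ in (I), and zero otherwise. Thus $f_\theta$ is $L$-Lipschitz.

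**Part (b).** We use Assouad's method. Draw the signs of $\theta$ and the signs $\varsigma_i$ independently and uniformly. The data are independent of $\varsigma$. Let $\bar\theta$ be the posterior mean of $\theta$.

By the chain rule, flipping $\theta_l$ changes the data law by Kullback–Leibler divergence

$$\frac{2\tau^2}{\sigma^2}\,n\,\mathbb E_\theta(\Sigma_n)_{ll}\le\frac{4\tau^2\kappa n}{\sigma^2}=\frac19 .$$

Let $\mathbb P_{\pm l}$ be the data law given $\theta_l=\pm\tau$. Pinsker's inequality and convexity give $\mathrm{TV}(\mathbb P_{+l},\mathbb P_{-l})\le1/4$. Therefore

$$\mathbb E\bar\theta_l^2\le\tau\,\mathbb E|\bar\theta_l|=\tau^2\,\mathrm{TV}(\mathbb P_{+l},\mathbb P_{-l})\le\tau^2/4 .$$

In (II) and (III), each $c_r$ has at most one nonzero coordinate. In (I), its coordinates carry distinct signs $\varsigma_i$, which are independent of $\bar\theta$. Cross terms thus vanish in all three cases, and

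$$\mathbb E|\langle c_r,\bar\theta\rangle|\le\big(\mathbb E\langle c_r,\bar\theta\rangle^2\big)^{1/2}\le\tau|c_r|/2 .$$

Condition on the data, the reward, and the agent's randomness in (9). Since $|a_r|\le1$, the agent's expected value is at most $K_H\tau\mathsf w/2$.

By Khintchine's inequality, the expected optimal value is

$$K_H\sum_r\mathbb E|\langle c_r,\theta\rangle|\ge K_H\tau\mathsf w/\sqrt2.$$

The average gap is therefore at least $K_H\tau\mathsf w/5\ge c\,C_H\sigma\sqrt{W_G/(\kappa n)}$. Some pair $(\theta,\varsigma)$ attains at least this average. ∎

### F.2. Proof of Proposition 4.2

Take $d=m_v=1$ and $\mathcal H_\theta=-q\langle\psi(a),\theta\rangle$, with $\theta=(\theta_0,\dots,\theta_K)$. Let $\psi$ be piecewise linear on $[-1,1]$, passing at equally spaced knots through

$$0,\qquad\pm\mathbf e_0,\qquad\mathbf e_j,\qquad\mathbf e_j+\mathbf e_0/\sqrt K\qquad(1\le j\le K).$$

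We may take $b_v=B_A=\sqrt2$ and $\ell=2(K+1)$, so $Q_G\le C\log(2K)$.

Two policies hold $\psi=\pm\mathbf e_0$ from $x=0$, with reward $L_Rp$. Here $L=0$ and $L_\Phi=1$, and the values are $\pm C_H\theta_0$. Choose $\mathcal X$ to contain both rollouts.

Divide the samples into $2K+1$ blocks of size $n'$, each using one action. Only the block means of the momentum derivative carry information. Measure these means and $\theta$ in units of $s=\sigma/\sqrt{n'}$. Draw $\theta_0=\varsigma\sqrt K$ with a uniform sign $\varsigma$, and draw $\theta_1,\dots,\theta_K$ independently from $\mathcal N(0,1)$. The design has three stages.

1. Use one block at each $\mathbf e_j$, with mean $\bar y_j$. The residual $r_j=\theta_j-\bar y_j/2$ is independent of $\bar y_j$ and has the $\mathcal N(0,1/2)$ density $\varphi$. Mark $j$, using an independent coin, with probability $\min\{1,\varphi(r_j+2\varsigma)/\varphi(r_j)\}$.
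2. For each $j$, use one block at $\mathbf e_j+\mathbf e_0/\sqrt K$ if $j$ is marked, and at $0$ otherwise.
3. Put $\pi_0=\int\min\{\varphi(t-1),\varphi(t+1)\}\,dt>0$. Use the last block at $\mathbf e_0$ if fewer than $\pi_0K/2$ indices are marked, and at $0$ otherwise.

For each fixed $\theta$, this design is predictable. It also satisfies $n\Sigma_n\succeq(\pi_0n'/8)I$. This is immediate if $\mathbf e_0$ is queried. Otherwise, the inequality $v_j^2+(v_j+v_0/\sqrt K)^2\ge v_0^2/(2K)$ gives

$$\frac n{n'}\,v^\top\Sigma_nv\ge\max\Big\{\sum_{j\ge1}v_j^2,\ \frac{\pi_0}4v_0^2\Big\}\ge\frac{\pi_0}8|v|^2 .$$

Set $\kappa=\pi_0n'/(8n)$.

On the event that $j$ is marked, $t_j=r_j+\varsigma$ has subdensity $\min\{\varphi(t-1),\varphi(t+1)\}$, whatever the values of $\varsigma$ and $\bar y_j$. Its second block has mean $\bar y_j/2+t_j$ plus fresh noise. The data from the first two stages are therefore independent of $\varsigma$.

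The marked fraction lies in $[0,1]$ and has mean $\pi_0$. With probability at least $\pi_0/2$, it is at least $\pi_0/2$, and the last block is then uninformative. On this event, every planner chooses the wrong policy with probability $1/2$, at cost $2C_Hs\sqrt K$. The average gap is at least

$$\tfrac12\pi_0C_Hs\sqrt K\ge c\,C_H\sigma\sqrt{P_G/(\kappa n)}.\qquad∎$$

## G. Polynomial Laws

In this appendix, constants may depend on $(d,m,m_v,m_e)$.

**Upper bound.** Use products of Legendre polynomials, orthonormal under the uniform distribution on the cube. Keep each product that has total degree at most $m$, has positive degree in $x$, and involves only the variables of some term. Assign it to exactly one such term. These products span the law class modulo functions of $a$ alone, which do not affect the dynamics. The quantities $p_v,p_e,b_v,b_e,\ell$ are bounded independently of $G$.

For each $a$, the function $\mathcal H_\theta(\cdot,a)$ has mean zero. The Poincaré inequality on $[-1,1]^k$ states that $\mathbb E|\nabla F|^2\ge(\pi^2/4)\operatorname{Var}F$ in every dimension. For uniform $z$, it follows that

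$$\mathbb E|A(z)\theta|^2=\mathbb E|\nabla_x\mathcal H_\theta|^2\ge\frac{\pi^2}4\,\mathbb E\mathcal H_\theta^2\ge2|\theta|^2 .$$

By (2) and matrix Chernoff, a design with $\Sigma_n\succeq I$ exists once $n\ge C_1(1+\Delta)\log(2N)$.

Apply Theorem 3.2 and Remark E.1 with $\kappa=1$, $\lambda=\eta=0$, exact flows, and $\epsilon_{\rm plan}\to0$. Since $B_A^2\le W_G\le C_1\Xi(G)$, integrating over $\delta$ gives the upper bound.

**Lower bound.** Apply Theorem 4.1(b) with $b_v=b_e=1$, $p_v=m_v$, $p_e=\max\{d,m_e\}$, $\kappa=1/2$, and $S$ arbitrarily large. Its laws, including their known term, are graph-local quadratic polynomials. Every column of $A(z)$ has norm at most $1$ on the cube, so every agent meets the diagonal condition. For these parameters, $W_G\asymp\Xi(G)$. This proves Corollary 5.1. ∎

**Table 1.** The minimax entries follow from Proposition 2.3, using subadditivity for the path with a clique. For bound (1), the Legendre basis has $\kappa\asymp1$ and $B_A^2\asymp1+\Delta$. The upper estimate on $B_A$ is (2). The lower estimate follows by evaluating the features $3q_{i1}q_{j1}$ at $q\equiv1$ around a node of maximum degree.
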